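\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,boxruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DontPrintSemicolon
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\hub}{\operatorname{hub}}
\newcommand{\ppart}[1]{\smallskip\noindent\underline{#1:}}

\title{Monotone Fully Dynamic Spectral Sparsification of Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic sparsifier is \emph{monotone} if a hyperedge, once admitted, stays until it is deleted from the input. Monotone spectral sparsifiers with fast updates are known under insertions alone and under deletions alone. We give the first one that handles both, a result that is new already for graphs. For an $n$-vertex hypergraph of rank $r$ with polynomially bounded weights and polynomially many oblivious updates, we maintain a monotone $(1\pm\eps)$-spectral sparsifier of size $n\eps^{-2}(\log n)^{O(\alpha(n)^2)}$ in amortized update time $r(\log n)^{O(\alpha(n))}$, where $\alpha$ is the inverse Ackermann function. Either overhead can be made polylogarithmic while the other stays subpolynomial. The main ingredient is an extremal theorem: the greedy spanner algorithm still outputs a very sparse graph if each edge is tested only against unions of a few of the dyadic time blocks that precede it. We also show that against an adaptive adversary, a monotone algorithm can be forced to keep a complete hypergraph.
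\end{abstract}

\section{Introduction}

A spectral sparsifier replaces a graph by a small reweighted subgraph with nearly the same Laplacian quadratic form~\cite{ST11,SS11}. The notion extends to hypergraphs~\cite{SY19}, where a nearly linear number of hyperedges suffices regardless of the rank~\cite{KKTY21,JLS23,Lee23}. Such sparsifiers can also be maintained under hyperedge insertions and deletions. Goranci and Momeni~\cite{GM25} achieve size $\tilde O(nr^3\eps^{-2})$ and update time $\tilde O(r^4\eps^{-2})$ for rank $r$. Khanna, Li and Putterman~\cite{KLP25} achieve size nearly linear in $n$ and update time nearly linear in $r$.

The algorithm of~\cite{GM25}, like the graph algorithm of Abraham et al.~\cite{ADK16} that it extends, rests on the \emph{monotonicity property}: a hyperedge leaves the maintained structure only when it leaves the input. There the property is an internal tool, which lets decremental spanners be stacked on top of each other. But it is also a strong guarantee for the user of a sparsifier. Every hyperedge is admitted at most once, and the only removals that the user ever sees are real deletions. Under insertions alone, it is the irrevocable admission required of online sparsifiers~\cite{CMP16,STY24}.

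The property is lost in the last step of~\cite{GM25}, which passes from deletions to arbitrary updates by rebuilding. Every second inserted hyperedge first sits alone in a bucket and so enters the sparsifier, and the rebuilds are what evict it. This suggests a question that does not seem to have been studied: \emph{Can a small spectral sparsifier be maintained quickly and monotonically under both insertions and deletions?}

Our main result says that it can, at very little cost. Below, $\alpha_2=\log^*,\alpha_3,\dots$ are the inverses of the rows of the Ackermann function, and $\alpha$ is the inverse Ackermann function.

\begin{theorem}\label{th:main}
Let $0<\eps<1$, let $\gamma\ge1$ be a constant, and let $H$ be an initially empty $n$-vertex hypergraph that undergoes at most $n^\gamma$ updates and always has rank at most $r$ and weight ratio at most $W$. There is a monotone fully dynamic algorithm that, with high probability against an oblivious adversary, maintains a $(1\pm\eps)$-spectral hypersparsifier of $H$ of size $n\eps^{-2}\log(2W)\cdot S$ in amortized update time $r\cdot U$, for each of the following choices:
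\begin{enumerate}
\item[(i)] $S=(\log n)^{O(\alpha(n)^2)}$ and $U=(\log n)^{O(\alpha(n))}$;
\item[(ii)] $S=(\log n)^{O(\alpha_k(n))}$ and $U=\polylog n$, for any fixed $k\ge2$;
\item[(iii)] $S=\polylog n$ and $U=n^{o(1)}$.
\end{enumerate}
While a hyperedge is in the sparsifier, its weight there never increases and changes $O(\log n)$ times.
\end{theorem}

Thus, apart from the inverse Ackermann exponents, monotonicity can be added to the near-optimal bounds of~\cite{KLP25}. The update time does not depend on $\eps$ or $W$, and Theorem~\ref{th:general} covers update sequences of any given length. We do not know whether $S$ and $U$ can both be polylogarithmic.

The oblivious adversary, the use of randomness, and the factor $\log W$ are all necessary, whatever the running time (Section~\ref{sec:lower}). In particular, for any constant approximation factor and any $s\le\binom nr$, an adaptive adversary can force a monotone algorithm to hold $s$ hyperedges using $O(s^2)$ updates.

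\subsection{Technical Overview}

Consider graphs first, and ignore running time. Score each edge by its effective resistance in the graph formed by itself and the \emph{older} edges that are still present. Insertions do not affect this score, and deletions only raise it. The current scores are the online leverage scores of the surviving edges, so their sum is nearly linear~\cite{CMP16}. If each edge draws one random threshold and is admitted when its score passes that threshold, we obtain a small monotone sparsifier.

The difficulty is to maintain such scores quickly. It is not enough to maintain arbitrary overestimates of small sum, since what counts is the largest estimate that an edge has ever had. An adversary could inflate the estimate of one edge by inserting auxiliary edges, delete those, and move on to the next edge. We therefore need a test of redundancy that extra edges cannot spoil.

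Following~\cite{KP12}, we estimate resistances through distances in random samples, so the test should ask whether older edges give a short path between the endpoints of $e$. These edges form at most $D=O(\log n)$ dyadic blocks of insertion times, and a completed block only undergoes deletions. We can search several blocks by contracting low-diameter clusters in one block after another, as in~\cite{FGH21}, but each block costs a polylogarithmic factor in the path length. Searching all blocks, and balancing their number against the cost of rebuilding them, leaves an overhead of $2^{\Omega(\sqrt{\log n})}$.

Our test searches only the unions of $2k+1$ blocks, and so it misses most short paths. Nevertheless, we prove that the edges for which it finds no path number at most $n(10D)^{\alpha_k(n)+5}$ (Theorem~\ref{th:extremal}). The proof splits the edges into those that arrive while their neighborhoods are small, and those that arrive later. The first kind live in small graphs. The second kind are paired up to form a graph on few hubs, which passes the same test with two blocks fewer. This double recursion gives the inverse Ackermann bound.

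For hypergraphs, we replace each hyperedge by a star and repeatedly double the weight of those star edges whose estimates are largest. A quota on these promotions keeps the scores monotone and removes the rank from the size bound.

\subsection{Related Work}

Monotone decremental spanners were introduced in~\cite{ADK16} to maintain the bundles of Koutis and Xu~\cite{KX16}. The greedy spanner can be maintained monotonically, deterministically and in polynomial time~\cite{BSS22}. Online sparsifiers~\cite{CMP16,STY24,KLP25} are monotone but allow no deletions. For graphs, recent work withstands adaptive adversaries both online~\cite{GKG26} and in the fully dynamic setting~\cite{PYZ26}. The latter algorithm resamples edges, and Proposition~\ref{prop:adaptive} shows that evictions cannot be avoided there.

A different relaxation of the greedy spanner, which tests a whole matching against all earlier edges at once, is analyzed in~\cite{HHT23}. Our recursion resembles the top-down analysis of path compression~\cite{SS05}. Our time blocks are those of the logarithmic method~\cite{BS80}, and our clustering routine adapts~\cite{CZ20,FGH21}. Reweighting stars for $O(\log r)$ rounds is how~\cite{JLS23} compute static sampling scores; the quota rule is our monotone substitute for it.

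\section{Preliminaries}

A hypergraph $H=(V,E,w)$ has $n=|V|$ vertices and positive weights. Each hyperedge has between $2$ and $r$ vertices, and parallel hyperedges are allowed. The weight ratio is $\max_{e,f\in E}w_e/w_f$. Graphs may have parallel edges, and the length of a walk is its number of edges. Logarithms are to base $2$.

\paragraph{Monotone Spectral Hypersparsifiers.}
The energy of $x\in\mathbb R^V$ is $Q_H(x)=\sum_{e\in E}w_e\max_{u,v\in e}(x_u-x_v)^2$. A reweighted sub-hypergraph $\tilde H$ is a \emph{$(1\pm\eps)$-spectral hypersparsifier} of $H$ if $(1-\eps)Q_{\tilde H}(x)\le Q_H(x)\le(1+\eps)Q_{\tilde H}(x)$ for all $x$. Its size is its number of hyperedges.

\begin{definition}
An algorithm maintaining $\tilde H$ is \emph{monotone} if it removes a hyperedge from $\tilde H$ only when that hyperedge is deleted from $H$.
\end{definition}

\paragraph{Parameters.}
Let $T$ be a known bound on the total number of insertions, and let $N$ be the least power of two with $N\ge8nT$. ``With high probability'' means with probability $1-N^{-C}$, for any desired constant $C$. The algorithm takes two integers, $k\ge1$ and $1\le D\le\log N$, and we put
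\[
b=\lceil N^{1/D}\rceil,\qquad \rho_0=18D\log N,\qquad \Delta_i=(20\rho_0)^i\quad(i\ge0).
\]
Arithmetic operations and drawing a random number take unit time.

\paragraph{Effective Resistance and Sampling.}
The effective resistance in a weighted graph $G$ is $R_G(u,v)=\max_x(x_u-x_v)^2/Q_G(x)$. It satisfies the triangle inequality, and it does not increase when edges are added. We use the following sampling theorem.

\begin{proposition}[{\cite[Sections 3 and 4]{JLS23}}]\label{prop:sampling}
Let $H$ have at most $N$ vertices and at most $N$ hyperedges. Suppose that each hyperedge $e$ distributes a total weight of at most $w_e$ among pairs of its vertices, and let $G$ be the graph formed by all these weighted pairs. Let
\[
z_e\ge w_e\max_{u,v\in e}R_G(u,v),\qquad p_e=\min\{1,\xi z_e\},
\]
where $\xi$ is a sufficiently large constant times $\eps^{-2}\log^3N$. If each $e$ is kept independently with probability $p_e$ and weight $w_e/p_e$, then the result is a $(1\pm\eps)$-spectral hypersparsifier of $H$ with high probability.
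\end{proposition}

In~\cite{JLS23} each hyperedge distributes exactly $w_e$, and the failure probability is polynomially small in the number of vertices. The form above follows by adding the missing weight and padding $H$ with disjoint edges on new vertices.

\paragraph{The Ackermann Hierarchy.}
Let $A_1(y)=2^y$, and for $k\ge2$ let $A_k(0)=1$ and $A_k(y+1)=A_{k-1}(A_k(y))$. We define $\alpha_k(n)=\min\{y\ge0:A_k(y)\ge n\}$ and $\alpha(n)=\min\{k:\alpha_k(n)\le3\}$.

\section{The Algorithm}

Section~\ref{sec:static} defines our test of redundancy and bounds the number of edges that fail it. Section~\ref{sec:dynamic} implements the test dynamically and builds the sparsifier from it.

\subsection{Static Sparsity of Free Graphs}\label{sec:static}

All graphs in this subsection are unweighted and have at most $N$ vertices.

\begin{definition}
A \emph{stamped graph of depth $d$} is a graph whose edges carry distinct stamps from $\{0,\dots,b-1\}^d$. We write $e[i]$ for the $i$th digit of the stamp of $e$, and call $f$ \emph{older} than $e$ if its stamp is lexicographically smaller. The edges older than $e$ are partitioned into the \emph{blocks}
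\[
B_i(e)=\{f: f[p]=e[p]\text{ for all }p<i,\text{ and }f[i]<e[i]\},\qquad 1\le i\le d.
\]
For $k\ge0$, an edge $e$ is \emph{$k$-covered} by a set $F$ of edges if its endpoints are joined by a walk in $F$ of length at most $\Delta_k$ that lies in the union of at most $2k+1$ blocks of $e$. A stamped graph $(V,E)$ is \emph{$k$-free} if no edge is $k$-covered by $E$.
\end{definition}

Subgraphs of $k$-free graphs are $k$-free, and a $k$-free graph is $(k-1)$-free. A $0$-free graph is simple: a loop is covered by the empty walk, and of two parallel edges the older covers the younger.

\begin{theorem}\label{th:extremal}
For $k\ge1$, a $k$-free graph of depth $D$ on $n$ vertices has at most $n(10D)^{\alpha_k(n)+5}$ edges.
\end{theorem}

For real $\nu\ge1$, let $g_k(\nu,d)$ be the largest ratio $|E|/|V|$ of a $k$-free graph of depth $d$ on at most $\nu$ vertices, and let $g_k(\nu)=g_k(\nu,D)$. Prepending zeros to the stamps shows that $g_k(\nu,d)\le g_k(\nu)$ for $d\le D$. The theorem follows from a recurrence that we prove first.

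\begin{lemma}\label{lem:recurrence}
Let $k\ge1$ and $1\le s\le\nu$. If $s\ge2D\,g_{k-1}(\nu/s)$, then $g_k(\nu)\le10D\max\{1,g_k(s)\}$.
\end{lemma}

\begin{proof}
Let $G=(V,E)$ be $k$-free of depth $d$, with $1\le d\le D$ and $|V|\le\nu$. Let $E_j$ be the set of edges with first digit $j$, and let $E_{\le j}=E_0\cup\dots\cup E_j$. For a radius $\rho$, call a vertex \emph{$j$-heavy} if its ball of radius $\rho$ in $(V,E_{\le j})$ has more than $s$ vertices. Call an edge of $E_j$ \emph{unbalanced} if exactly one of its endpoints is $j$-heavy.

For $uv\in E_j$, the least radii that make $u$ and $v$ $j$-heavy are both infinite or differ by at most one. So each edge is unbalanced for at most one integer $\rho$. We can therefore fix $\rho\in\{\rho_0+1,\dots,2\rho_0\}$ for which at most $|E|/\rho_0\le|E|/(4D)$ edges are unbalanced.

Let $j(v)$ be the least $j$ for which $v$ is $j$-heavy, or $\infty$ if there is none. An edge $uv\in E_j$ that is not unbalanced is of one of three kinds. It is \emph{light} if $j(u),j(v)>j$, \emph{critical} if $j(u)=j(v)=j$, and \emph{late} if $\min\{j(u),j(v)\}<j$.

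\ppart{Critical edges}
The critical edges of $E_j$ lie within the set $\{v:j(v)=j\}$, and these sets are disjoint for different $j$. Dropping their common first digit leaves a $k$-free graph of depth $d-1$. Hence there are at most $|V|\,g_k(\nu,d-1)$ critical edges.

\ppart{Light edges}
We partition $V$ by ball growing~\cite{Awe85} in the graph of light edges. Pick a remaining vertex, and let $m_i$ be the number of edges inside its ball of radius $i$ in the remaining graph. Remove the ball of the least radius $i$ with $m_{i+1}\le(1+\frac1{4D})m_i$, and repeat. At most $m_i/(4D)$ edges leave this ball, so at most $|E|/(4D)$ light edges join different parts. Since $G$ is simple, $m_i\le N^2$, and so $i\le1+8D\log N\le\rho_0/2$.

Each part is thus spanned by a tree of light edges with diameter at most $\rho_0$. If the part is not a single vertex, let $uv\in E_j$ be the youngest edge of this tree. Then the whole tree lies in $E_{\le j}$, within distance $\rho$ of $u$. As $u$ is not $j$-heavy, the part has at most $s$ vertices. Hence there are at most $|V|\,g_k(s)+|E|/(4D)$ light edges.

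\ppart{Late edges}
For $j(v)<\infty$, let $\Gamma(v)$ be the ball of radius $\rho$ around $v$ in $(V,E_{\le j(v)})$. Scan these vertices in nondecreasing order of $j(v)$, and make $v$ a \emph{hub} if $\Gamma(v)$ is disjoint from the balls of all earlier hubs. There are at most $|V|/s$ hubs. Moreover,
\begin{equation}\label{eq:hub}
\text{each $u$ with $j(u)<\infty$ is within distance $2\rho$ in $(V,E_{\le j(u)})$ of a hub, called $\hub(u)$.}
\end{equation}
Direct each late edge $f\in E_j$ towards an endpoint $u$ with $j(u)<j$, and write $\hub(f)=\hub(u)$. At each vertex, group the outgoing late edges into disjoint pairs, leaving at most one edge over. We write a pair as $(f,f')$ with $f$ older than $f'$, and say that it has \emph{type} $i$ if $f\in B_i(f')$. Let $G^i$ be the stamped graph on the hubs that has, for each pair $(f,f')$ of type $i$, an edge between $\hub(f)$ and $\hub(f')$ with the stamp of $f'$.

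We claim that $G^i$ is $(k-1)$-free. Suppose that its edge $(f,f')$ is covered by a walk of length at most $\Delta_{k-1}$, using the blocks at a set $P$ of at most $2k-1$ positions. Let $(a,a')$ be a pair on this walk. Then $a'\in B_p(f')$ for some $p\in P$, and $a\in B_i(a')$. Comparing digits gives $a\in B_{\min\{i,p\}}(f')$. So $f$, and both edges of every pair on the walk, lie in the blocks of $f'$ at the positions $P\cup\{i\}$.

All these edges, and $f'$ itself, are late and have first digit at most $f'[1]$. Their heads $u$ therefore satisfy $j(u)<f'[1]$. By~\eqref{eq:hub}, each head is joined to its hub by a path in $B_1(f')$ of length at most $2\rho$.

Now start at the common tail of $f$ and $f'$. Traverse $f$ and go to $\hub(f)$. Follow the walk in $G^i$ to $\hub(f')$, replacing each of its edges by two hub paths and the two edges of the pair. Finally, go to the head of $f'$. This walk joins the endpoints of $f'$ and has length at most
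\[
1+4\rho+\Delta_{k-1}(4\rho+2)\le2\Delta_{k-1}(8\rho_0+2)\le\Delta_k .
\]
It uses only the blocks of $f'$ at the at most $2k+1$ positions $P\cup\{1,i\}$. This contradicts the freeness of $G$ and proves the claim.

There are at most $D$ types, so the number of late edges is at most $|V|+2D\,(|V|/s)\,g_{k-1}(\nu/s)\le2|V|$.

\ppart{Conclusion}
Adding up, we get $(1-\frac1{2D})|E|\le|V|\,(g_k(\nu,d-1)+g_k(s)+2)$, and hence
\[
g_k(\nu,d)\le\left(1+\tfrac1D\right)\bigl(g_k(\nu,d-1)+g_k(s)+2\bigr).
\]
A free graph of depth $0$ has at most one edge and no loop, so $g_k(\nu,0)\le\frac12$. As $(1+\frac1D)^D<2.72$, iterating gives $g_k(\nu)\le2.72\,(\frac12+D(g_k(s)+2))\le10D\max\{1,g_k(s)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:extremal}]
Let $K=10D$. For an integer $x\ge0$, let $\lambda_k(x)$ be the least integer $y\ge0$ with $g_k(K^x)\le K^y$. This is nondecreasing in $x$ and nonincreasing in $k$. Since free graphs are simple, $\lambda_0(x)\le x$. For integers $0\le\sigma\le x$, Lemma~\ref{lem:recurrence} with $\nu=K^x$ and $s=K^\sigma$ gives
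\begin{equation}\label{eq:lambda}
\sigma\ge1+\lambda_{k-1}(x-\sigma)\quad\Longrightarrow\quad\lambda_k(x)\le1+\lambda_k(\sigma).
\end{equation}
We prove that $\lambda_k(A_k(y)+6)\le y+5$ for all $k\ge1$ and $y\ge0$. The theorem is the case $y=\alpha_k(n)$.

Let $k=1$. We have $\lambda_1(2)\le2$, and~\eqref{eq:lambda} applies with $x=2^{y+1}+1$ and $\sigma=2^y+1$. By induction, $\lambda_1(2^y+1)\le y+2$. Therefore $\lambda_1(2^y+6)\le\lambda_1(2^{y+3}+1)\le y+5$.

Let $k\ge2$. For $y=0$ we have $\lambda_k(7)\le\lambda_1(7)\le5$. To pass from $y$ to $y+1$, put $x=A_{k-1}(A_k(y))+6$ and $\sigma=A_k(y)+6\le x$. The claim for $k-1$ gives $\lambda_{k-1}(x-\sigma)\le\lambda_{k-1}(x)\le\sigma-1$. So~\eqref{eq:lambda} yields $\lambda_k(x)\le1+\lambda_k(\sigma)\le y+6$.
\end{proof}

\subsection{Dynamic Monotone $(1\pm\eps)$-Spectral Hypersparsifier}\label{sec:dynamic}

The dynamic algorithm has three layers. The first keeps track of covered edges, the second turns this information into nondecreasing resistance estimates, and the third handles hyperedges. All update sequences in this subsection are oblivious.

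\subsubsection{Guarding the Covered Edges}

We need a decremental low-diameter decomposition for graphs whose nodes may split. We regard each edge as having two \emph{ends}, each held by a node, and we assume that every node holds an end. A \emph{deletion} removes an edge but leaves its ends in place. A \emph{split} moves some, but not all, of the ends of a node to a new node. Appendix~\ref{app:ldd} proves the following lemma.

\begin{lemma}[Adapted from~\cite{CZ20,FGH21}]\label{lem:ldd}
Let $0<\delta\le1/2$, and consider a graph with $\mu\le N$ edges, possibly loops, that undergoes deletions and splits. We can maintain a partition of its nodes into clusters such that a new node starts in the cluster of the node that it came from, and the only other change is that part of a cluster is \emph{carved} out as a new cluster. For some $\Lambda=O(\delta^{-1}\log N\log(N/\delta))$, the following hold.
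\begin{enumerate}
\item[(a)] Any two nodes of a cluster are within distance $\Lambda$ in the current graph.
\item[(b)] For each time and each edge present at that time, the ends of the edge are in different clusters with probability at most $\delta$.
\item[(c)] With high probability, each end is carved out $O(\log N)$ times, and the total time is $O((\mu\Lambda+\mu')\log N)$, where $\mu'$ counts the moves of ends in splits.
\end{enumerate}
\end{lemma}

Now consider an initially empty graph on $V$ that undergoes at most $N$ insertions and any deletions. Each edge is declared \emph{active} or \emph{passive} when it is inserted. We number the insertions from $0$ and stamp each edge with its number, written in base $b$ with $D$ digits. We call a present edge \emph{covered} if it is $k$-covered by the present active edges.

\begin{lemma}\label{lem:guard}
We can maintain a set of \emph{guarded} edges, which an edge can join only when it is inserted, such that the following hold for a power of two $L=(\log N)^{O(k^2)}$.
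\begin{enumerate}
\item[(a)] The endpoints of a guarded edge are joined by a path of at most $L$ present active edges.
\item[(b)] With high probability, every covered edge is guarded at all times.
\item[(c)] With high probability, the amortized update time is $b(\log N)^{O(k)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c=2k+1$ and $\delta=1/(2\Delta_k)$, so that $\Lambda=(\log N)^{O(k)}$ in Lemma~\ref{lem:ldd}.

A \emph{naming} is a map $\varphi$ from $V$ to names that changes only by \emph{renamings}. In a renaming, some vertices that share a name receive a common name that $\varphi$ has not used before. In particular, vertices with different names never share a name later. We store namings implicitly. A user may place a \emph{token} on a vertex, learns its current name, and is then told about each renaming that affects the token. The trivial naming $\varphi(v)=v$ needs no storage.

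\ppart{Coarsening}
Given a naming $\varphi$ and a set $F$ of present active edges, we build a new naming $\psi$. Place a token of $\varphi$ on each end of each edge of $F$. The names that carry these ends are the nodes of a graph with edge set $F$, on which we run Lemma~\ref{lem:ldd}. We pass deletions of edges of $F$ to it.

A renaming of $\varphi$ from a node $x$ to a name $y$ is handled as follows. If it moves some but not all ends of $x$, it is a split. If it moves all of them, the node is now called $y$, and $x$ is no longer a node. If it moves none, then $y$ is not a node. Let $\psi(v)$ be the cluster of $\varphi(v)$ if $\varphi(v)$ is a node, and let $\psi(v)=\varphi(v)$ otherwise. Clusters get names that are used nowhere else.

The map $\psi$ changes when a cluster is carved, when vertices lose their node, and when vertices without a node are renamed. Each of these changes is a renaming, so $\psi$ is a naming. Vertices that share a name in $\varphi$ share one in $\psi$. To place a token of $\psi$ on $v$, we place a token of $\varphi$ on $v$ and keep it in a list at the node $\varphi(v)$, if there is one. These lists let us report a renaming of $\psi$ by scanning the nodes involved.

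While $\varphi(v)$ is a node, it holds an end that has been in the node of $v$ all along. So $v$ is renamed by carving $O(\log N)$ times with high probability. Once $\varphi(v)$ is not a node, it never becomes one again, and $\psi(v)=\varphi(v)$. Thus coarsening \emph{adds} $O(\log N)$ to the number of times a vertex is renamed.

\ppart{The namings}
For a string $\pi$ of $i$ digits, the block $B_i(e)$ is the same for all edges $e$ whose stamp begins with $\pi$. Call it $B(\pi)$. When the first such stamp is issued, no more edges will join $B(\pi)$. At that moment we create a naming $\varphi_{\pi,P}$ for every set $P$ of at most $c$ positions with $\max P=i$. It is the coarsening of $\varphi_{\pi',P'}$ by the present active edges of $B(\pi)$, where $P'=P\setminus\{i\}$ and $\pi'$ consists of the first $\max P'$ digits of $\pi$. If $P'$ is empty, we coarsen the trivial naming.

Namings are never discarded. After a deletion, we update the affected ones in increasing order of $|P|$. The input to each instance of Lemma~\ref{lem:ldd} depends only on the updates and on the instances below it, and so it is oblivious.

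Write $\varphi_{e,P}$ for $\varphi_{\pi,P}$, where $\pi$ consists of the first $\max P$ digits of the stamp of $e$. When $e$ is inserted, we place tokens on its endpoints in every $\varphi_{e,P}$. We run $\Theta(\log N)$ independent copies of the whole construction. The edge $e$ is guarded as long as its endpoints share a name in some $\varphi_{e,P}$ of some copy.

\ppart{Guarantees}
Suppose that vertices sharing a name in $\varphi$ are within distance $L'-1$ in the graph of present active edges. By Lemma~\ref{lem:ldd}(a), the same holds for a coarsening of $\varphi$ with $(\Lambda+1)L'$ in place of $L'$. This proves (a) for any $L\ge(\Lambda+1)^c$.

For (b), fix a time and an edge $e$ that is covered by a walk using the blocks at positions $P$. Let $f\in B_i(e)$ be an edge of the walk. By Lemma~\ref{lem:ldd}(b), with probability at least $1-\delta$ its endpoints share a name in $\varphi_{e,P\cap\{1,\dots,i\}}$, and then they also share one in $\varphi_{e,P}$. The walk has at most $\Delta_k$ edges, so each copy guards $e$ with probability at least $1/2$. A union bound over times and edges gives (b).

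\ppart{Update time}
For each $i$, an edge lies in $B(\pi)$ for fewer than $b$ strings $\pi$ of length $i$. There are at most $(D+1)^c$ sets $P$. So after $t$ insertions, one copy has at most $t(D+1)^c$ namings, their sets $F$ have total size at most $tb(D+1)^c$, and $O(tb(D+1)^c)$ tokens have been placed for edges and ends.

Each such token induces at most $c$ tokens in the namings below it. There are at most $N2^D\le N^2$ namings, so with high probability every token is renamed $O(c\log N)$ times. Each renaming costs $O(1)$ dictionary operations per token. Together with Lemma~\ref{lem:ldd}(c), the total time is $tb(\log N)^{O(k)}$.
\end{proof}

\subsubsection{Nondecreasing Resistance Estimates}

We pass from distances to resistances by sampling at all scales, as in~\cite{KP12}.

\begin{lemma}\label{lem:estimates}
Let $G$ be an initially empty unweighted graph on $V$ that undergoes at most $N$ insertions and any deletions. We can explicitly maintain, for each present edge $f$, a nondecreasing estimate $\tau_f\in\{\frac1N,\frac2N,\frac4N,\dots,1\}$. With high probability, the amortized update time is $b(\log N)^{O(k)}$, and at all times
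\[
\tau_f\ge R_G(u,v)\ \text{ for every edge }f=uv,\qquad\sum_f\tau_f\le nq,\qquad\text{where }q=(10D)^{\alpha_k(n)}(\log N)^{O(k^2)}.
\]
\end{lemma}

\begin{proof}
For each \emph{scale} $i\in\{0,\dots,\log N\}$, we run $J=\Theta(\log N)$ instances of Lemma~\ref{lem:guard}. Every edge is inserted into all of them, and in each instance of scale $i$ it is active independently with probability $2^{-i}$. An edge \emph{passes} scale $i$ if it is guarded in at least half of these instances, and \emph{fails} it otherwise. Set
\[
\tau_f=\min\bigl(\{1\}\cup\{8L2^{-i}:f\text{ passes scale }i\}\bigr).
\]
An edge never regains a guard, so $\tau_f$ is nondecreasing. The update time follows from Lemma~\ref{lem:guard}(c). By a union bound, it suffices to prove the two inequalities at one fixed time.

\ppart{The estimates are upper bounds}
Let $f=uv$ and $R=R_G(u,v)\le1$. Choose $x$ with $x_u-x_v=1$ and $Q_G(x)=1/R$. In an instance of scale $i$, the expected energy of $x$ on the active edges is $2^{-i}/R$. If at most $L$ active edges join $u$ to $v$, this energy is at least $1/L$ by the Cauchy--Schwarz inequality. So if $R>8L2^{-i}$, Markov's inequality shows that such a path exists with probability less than $1/8$. By Lemma~\ref{lem:guard}(a), $f$ then passes scale $i$ with probability at most $2^J8^{-J/2}=2^{-J/2}$.

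\ppart{The sum of the estimates}
Let $g=(10D)^{\alpha_k(n)+5}$, and fix an instance of scale $i$. Its uncovered active edges form a $k$-free graph, so there are at most $ng$ of them by Theorem~\ref{th:extremal}.

Reveal which present edges are active, from the oldest to the youngest. Whether an edge is covered depends only on older edges. Hence each uncovered edge is active with probability $2^{-i}$, independently of what was revealed before. Put $M_i=2^{i+1}(ng+C\log N)$ for a large constant $C$. By the Chernoff bound, $M_i$ such trials have more than $ng$ successes with high probability. So with high probability the instance has at most $M_i$ uncovered edges, and by Lemma~\ref{lem:guard}(b) at most $M_i$ unguarded ones.

An edge that fails scale $i$ is unguarded in more than half of the instances, so at most $2M_i$ edges fail it. If $i$ is the least scale that $f$ fails, then $\tau_f\le16L2^{-i}$. If $f$ fails no scale, then $\tau_f\le8L/N$. Therefore
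\[
\sum_f\tau_f\le8L+\sum_{i=0}^{\log N}16L2^{-i}\cdot2M_i=O(Lng\log^2N).\qedhere
\]
\end{proof}

\subsubsection{The Fully Dynamic Algorithm}

Let $\ell=\lceil\log r\rceil$. For an integer $a$, \emph{class} $a$ consists of the hyperedges with weight in $[2^a,2^{a+1})$. For each class that occurs we keep unweighted graphs $G_\ell,\dots,G_0$, and run an independent instance of Lemma~\ref{lem:estimates} on each. Every edge of these graphs is \emph{owned} by a hyperedge. Each hyperedge $e$ has a threshold $\theta_{e,j}$ and a counter $c_{e,j}$ for each level $j$. Its score and sampling probability are
\[
z_e=4(\ell+1)\max_{0\le j\le\ell}2^j\theta_{e,j},\qquad p_e=\min\{1,\xi z_e\},
\]
with $\xi$ as in Proposition~\ref{prop:sampling}. Algorithm~\ref{alg:update} processes an update within the class of the updated hyperedge.

\begin{algorithm}[ht]
\eIf{$e_0$ is inserted}{
draw $Y_{e_0}$ uniformly from $(0,1]$, and set $\theta_{e_0,j}\gets1/N$ and $c_{e_0,j}\gets0$ for all $j$\;
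insert into $G_\ell$ a star on the vertices of $e_0$, with an arbitrary center, owned by $e_0$\;
}{
delete $e_0$ from $\tilde H$, and delete the edges it owns from $G_\ell,\dots,G_0$\;
}
\For{$j=\ell,\ell-1,\dots,0$}{
\While{some unpromoted edge $f$ of $G_j$, with owner $e$, has $\tau_f>\theta_{e,j}$}{
\eIf{$c_{e,j}<\lfloor2^{j-1}/\log N\rfloor$}{
mark $f$ as promoted, and set $c_{e,j}\gets c_{e,j}+1$\;
insert an unpromoted copy of $f$ into $G_{j-1}$, owned by $e$\;
}{
$\theta_{e,j}\gets2\theta_{e,j}$ and $c_{e,j}\gets0$\;
}
}
}
\For{each hyperedge $e$ that is new or whose score has changed}{
\lIf{$Y_e\le p_e$}{keep $e$ in $\tilde H$ with weight $w_e/p_e$}
}
\caption{\textsc{Monotone-Update}$(e_0)$}
\label{alg:update}
\end{algorithm}

\begin{theorem}\label{th:general}
Let $0<\eps<1$, $k\ge1$ and $1\le D\le\log N$. Let $H$ be an initially empty $n$-vertex hypergraph that undergoes at most $T$ insertions and any deletions, and always has rank at most $r$ and weight ratio at most $W$. Algorithm~\ref{alg:update} is monotone, and each weight in $\tilde H$ is nonincreasing and changes $O(\log N)$ times. With high probability against an oblivious adversary, $\tilde H$ is at all times a $(1\pm\eps)$-spectral hypersparsifier of $H$ of size
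\[
n\eps^{-2}\log(2W)\cdot(10D)^{\alpha_k(n)}(\log N)^{O(k^2)},
\]
and the amortized update time is $rN^{1/D}(\log N)^{O(k)}$.
\end{theorem}

\begin{proof}
Each graph receives at most $rT\le N$ insertions. The updates to $G_j$ depend only on the adversary and on the instances at higher levels, so they are oblivious to the instance at level $j$. We may thus assume that the conclusions of Lemma~\ref{lem:estimates} hold throughout. This event and the scores are independent of the numbers $Y_e$.

\ppart{Monotonicity}
Each threshold is a nondecreasing power of two in $[1/N,1]$, because all estimates are at most $1$. So $p_e$ is nondecreasing and changes $O(\log N)$ times, and $e\in\tilde H$ exactly when $Y_e\le p_e$.

\ppart{Approximation}
Edges of $e$ are promoted from $G_j$ only while $\theta_{e,j}<1$, which leaves $\log N$ values of the threshold. So at most $2^{j-1}$ of them are promoted, and none are promoted from $G_0$. It follows that $e$ owns at most $2^j$ edges of $G_j$ for every $j$.

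Give every edge of the graph $G_j$ of class $a$ the weight $2^{a-j}/(\ell+1)$, and let $G$ be the union over all levels and classes. A hyperedge $e$ of class $a$ then distributes a total weight of at most $2^a\le w_e$. Each edge $uv$ of its star has an unpromoted copy $f$ in some $G_j$, and
\[
w_eR_G(u,v)\le2^{a+1}(\ell+1)2^{j-a}\tau_f\le2(\ell+1)2^j\theta_{e,j}\le z_e/2.
\]
By the triangle inequality, $w_eR_G(u,v)\le z_e$ for all $u,v\in e$. Proposition~\ref{prop:sampling} now applies at each fixed time, and we take a union bound over the at most $2T$ updates.

\ppart{Size}
Suppose that $\theta_{e,j}>1/N$, and consider the moment when it was last doubled. The edges counted by $c_{e,j}$ and the edge that caused the doubling all had estimates above $\theta_{e,j}/2$, hence at least $\theta_{e,j}$. There are more than $2^{j-1}/\log N$ of them. They stay in $G_j$ as long as $e$ is present, and their estimates do not decrease. If instead $\theta_{e,j}=1/N$, then $2^j\theta_{e,j}\le1/T$. In both cases
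\[
2^j\theta_{e,j}\le\frac1T+2\log N\sum_{f\in G_j\text{ owned by }e}\tau_f .
\]
So the scores within one class sum to $O(nq\log^3N)$. At most $2+\log W$ classes are nonempty at any time, and therefore $\sum_ep_e=O(\xi nq\log^3N\log(2W))$. The Chernoff bound gives the stated size.

\ppart{Update time}
A hyperedge causes at most $r(\ell+1)$ edge insertions and as many deletions, each of amortized cost $b(\log N)^{O(k)}$. Since thresholds only grow, an edge has to be examined by the while loop only when it is inserted or its estimate changes. This happens $O(\log N)$ times, and each threshold is doubled at most $\log N$ times. Finally, $b\le2N^{1/D}$.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Here $\log N=\Theta(\log n)$. For (i) and (ii), take $D=\log N$, so that $N^{1/D}=2$. In (i) take $k=\alpha(n)$, so that $\alpha_k(n)\le3$. For (iii), take $k=2$ and $D=\lfloor(\log N)^{1/\alpha_2(n)}\rfloor$. Then $(10D)^{\alpha_2(n)}\le10^{\alpha_2(n)}\log N=O(\log^2n)$, and $N^{1/D}=n^{o(1)}$ because $D\to\infty$.
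\end{proof}

\section{Limits of Monotonicity}\label{sec:lower}

Both lower bounds hold even for crude approximations of cuts, and even if the weights in $\tilde H$ may change arbitrarily. For $\kappa\ge1$, call $\tilde H$ a \emph{$\kappa$-approximation} of $H$ if $Q_H(\mathbf 1_X)/\kappa\le Q_{\tilde H}(\mathbf 1_X)\le\kappa Q_H(\mathbf 1_X)$ for every $X\subseteq V$, where $\mathbf 1_X$ is the indicator vector of $X$.

\begin{proposition}\label{prop:adaptive}
Let $r\ge2$ and $s\le\binom nr$. Using $O(\kappa^2s^2)$ updates of unit weight and rank $r$, an adversary that sees $\tilde H$ can force any monotone algorithm that maintains a $\kappa$-approximation to hold $s$ distinct hyperedges. If the algorithm is deterministic, an oblivious adversary can do the same.
\end{proposition}

\begin{proof}
Suppose that $H$ consists of $i<s$ distinct $r$-sets, all of which are in $\tilde H$. Insert $M=\lfloor2\kappa^2i\rfloor+1$ copies of a new $r$-set $e$. We claim that $\tilde H$ must contain one of them.

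Suppose not. Let $X$ contain each vertex outside $e$ independently with probability $1/2$. No copy of $e$ is cut by $X$, so $Q_{\tilde H}(\mathbf 1_X)\le\kappa i$. Every old hyperedge has a vertex outside $e$, and so it is cut with probability at least $1/2$. Hence the total weight of $\tilde H$ is at most $2\kappa i$. But for $v\in e$ we have $Q_{\tilde H}(\mathbf 1_{\{v\}})\ge M/\kappa>2\kappa i$, a contradiction.

The adversary now deletes all copies of $e$ except one that is in $\tilde H$. By monotonicity, the hypothesis holds for $i+1$. For a deterministic algorithm, the whole sequence can be computed in advance.
\end{proof}

The second bound is a version, for changeable weights, of the known dependence of online sparsification on the condition number~\cite{CMP16}.

\begin{proposition}
Let $n$ be even and $s<n$. There is a fixed sequence of insertions into a graph, with weight ratio at most $(8\kappa^2)^s$, after which any monotone algorithm that has maintained a $\kappa$-approximation holds $ns/2$ edges.
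\end{proposition}

\begin{proof}
Let $B=8\kappa^2$. Insert $s$ edge-disjoint perfect matchings in turn, giving weight $B^i$ to the $i$th. Just after the $i$th matching is inserted, each of its edges $uv$ satisfies $Q_H(\mathbf 1_{\{u\}})\ge B^i$ and $Q_H(\mathbf 1_{\{u,v\}})\le4B^{i-1}$. If $uv\notin\tilde H$, then $Q_{\tilde H}(\mathbf 1_{\{u\}})\le Q_{\tilde H}(\mathbf 1_{\{u,v\}})$, which gives $B\le4\kappa^2$. So every edge is admitted, and none can be removed.
\end{proof}

\appendix
\section{Decremental Low-Diameter Decomposition with Splits}\label{app:ldd}

We follow the approach of~\cite{CZ20,FGH21}: watch each cluster from a random center, and carve out a ball of random radius around any node that gets too far from it. We give the details because we need splits.

\begin{proof}[Proof of Lemma~\ref{lem:ldd}]
Let $\beta=\delta/(6\log N)$, $h=\lceil\beta^{-1}\ln(4N/\delta)\rceil$ and $\Lambda=6h$. The distance between two ends is the distance between their nodes. Neither deletions nor splits can decrease it.

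\ppart{The algorithm}
Initially all nodes form one cluster. The \emph{domain} of a cluster is the set of ends that it holds when it is created. The \emph{domain graph} is the current subgraph induced by the nodes that hold these ends. It reflects later deletions and splits, but not later carvings. A new cluster picks a uniformly random end of its domain as its \emph{center}, and maintains distances up to $3h$ from the center in the domain graph.

Whenever a node $x$ of the cluster is at distance more than $3h$ from the center, we draw an integer $X\ge0$ with $\Pr[X\ge i]=(1-\beta)^i$. We carve out the ball of radius $\min\{X,h\}$ around $x$ in the subgraph induced by the current cluster, and make it a new cluster. We repeat this until no such node is left. This proves (a). The ball never contains the center, so there are fewer than $2\mu$ carvings in all.

\ppart{Number of carvings of an end}
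Fix a cluster whose domain has $m$ ends. Call a ball of radius $h$ in its domain graph \emph{big} if it holds more than $m/2$ ends. If a big ball ever exists, let $t^*$ be the last time at which one does, and let $Z$ be the set of ends of such a ball. Both depend only on the domain and the update sequence. Call the cluster \emph{good} if no big ball ever exists or its center is in $Z$. Given the history up to its creation, it is good with probability at least $1/2$.

Every ball carved out of a good cluster holds at most $m/2$ ends. Otherwise, the ball of radius $h$ around its node $x$ is big. The time is then at most $t^*$, and this ball meets $Z$. Any two ends of $Z$ are within distance $2h$ up to time $t^*$, so $x$ is within distance $3h$ of the center, a contradiction.

Consider the successive clusters that hold a fixed end. After each good one, either the sequence stops or the size of the domain at least halves. The number of these clusters is thus dominated by the number of fair coin flips needed to see $\lfloor\log2\mu\rfloor+1$ heads. It has expectation at most $2(\log N+2)\le3\log N$, and it is $O(\log N)$ with high probability.

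\ppart{Separation probability}
Fix a time and an edge $f$ present at that time, and consider the carvings up to then. A carving \emph{hits} $f$ if both ends of $f$ are in the cluster being carved and the ball contains at least one of them. Condition on everything before $X$ is drawn, and let $i$ be the distance within the cluster from $x$ to the nearer end of $f$.

If $i<h$, the carving hits $f$ when $X\ge i$, and it separates the ends only if $X=i$. So it separates them with at most $\beta$ times the probability of a hit. If $i\ge h$, it separates them with probability at most $(1-\beta)^h\le\delta/(4N)$. Every hit except possibly the last moves both ends to a new cluster, so the expected number of hits is at most $3\log N$. Summing over the carvings, the ends are separated with probability at most $3\beta\log N+2\mu\delta/(4N)\le\delta$. This proves (b).

\ppart{Update time}
We maintain the distances in each domain graph by the method of Even and Shiloach~\cite{ES81}. Each node has a level, initially its distance from the center capped at $3h+1$, and counts its edges to the level below. If a node of level at most $3h$ does not hold the center and has count zero, it moves up one level and scans its ends. The levels of adjacent nodes always differ by at most one, so the levels equal the capped distances when no node can move.

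In a split, the new node inherits the level of the old one, which preserves this invariant. The counts are corrected in $O(1)$ time per moved end. The level of an end never decreases, so each end is scanned $O(h)$ times per domain. Growing a ball scans only the ends in that ball. With high probability each end is in $O(\log N)$ domains, which proves (c).
\end{proof}

\begin{thebibliography}{KKTY21}
\small
\bibitem[ADK+16]{ADK16} I.~Abraham, D.~Durfee, I.~Koutis, S.~Krinninger, and R.~Peng. \emph{On fully dynamic graph sparsifiers}. FOCS, 2016.
\bibitem[Awe85]{Awe85} B.~Awerbuch. \emph{Complexity of network synchronization}. J.~ACM 32(4), 1985.
\bibitem[BS80]{BS80} J.~L.~Bentley and J.~B.~Saxe. \emph{Decomposable searching problems I: Static-to-dynamic transformation}. J.~Algorithms 1(4), 1980.
\bibitem[BSS22]{BSS22} S.~Bhattacharya, T.~Saranurak, and P.~Sukprasert. \emph{Simple dynamic spanners with near-optimal recourse against an adaptive adversary}. ESA, 2022.
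\bibitem[CMP16]{CMP16} M.~B.~Cohen, C.~Musco, and J.~Pachocki. \emph{Online row sampling}. APPROX/RANDOM, 2016.
\bibitem[CZ20]{CZ20} S.~Chechik and T.~Zhang. \emph{Dynamic low-stretch spanning trees in subpolynomial time}. SODA, 2020.
\bibitem[ES81]{ES81} S.~Even and Y.~Shiloach. \emph{An on-line edge-deletion problem}. J.~ACM 28(1), 1981.
\bibitem[FGH21]{FGH21} S.~Forster, G.~Goranci, and M.~Henzinger. \emph{Dynamic maintenance of low-stretch probabilistic tree embeddings with applications}. SODA, 2021.
\bibitem[GKG+26]{GKG26} G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao, and G.~Z\"ocklein. \emph{An online sparsification algorithm from the book}. arXiv:2607.23098, 2026.
\bibitem[GM25]{GM25} G.~Goranci and A.~Momeni. \emph{Fully dynamic spectral sparsification of hypergraphs}. arXiv:2502.01421, 2025.
\bibitem[HHT23]{HHT23} B.~Haeupler, D~E.~Hershkowitz, and Z.~Tan. \emph{Parallel greedy spanners}. arXiv:2304.08892, 2023.
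\bibitem[JLS23]{JLS23} A.~Jambulapati, Y.~P.~Liu, and A.~Sidford. \emph{Chaining, group leverage score overestimates, and fast spectral hypergraph sparsification}. STOC, 2023. arXiv:2209.10539.
\bibitem[KKTY21]{KKTY21} M.~Kapralov, R.~Krauthgamer, J.~Tardos, and Y.~Yoshida. \emph{Spectral hypergraph sparsifiers of nearly linear size}. FOCS, 2021.
\bibitem[KLP25]{KLP25} S.~Khanna, H.~Li, and A.~Putterman. \emph{Near-optimal linear sketches and fully-dynamic algorithms for hypergraph spectral sparsification}. STOC, 2025.
\bibitem[KP12]{KP12} M.~Kapralov and R.~Panigrahy. \emph{Spectral sparsification via random spanners}. ITCS, 2012.
\bibitem[KX16]{KX16} I.~Koutis and S.~C.~Xu. \emph{Simple parallel and distributed algorithms for spectral graph sparsification}. ACM Trans.\ Parallel Comput.\ 3(2), 2016.
\bibitem[Lee23]{Lee23} J.~R.~Lee. \emph{Spectral hypergraph sparsification via chaining}. STOC, 2023.
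\bibitem[PYZ26]{PYZ26} M.~Probst Gutenberg, Y.-C.~Yeh, and G.~Z\"ocklein. \emph{Adaptive sparsifier revisited: $(1\pm\epsilon)$-approximate, fast, and simple}. arXiv:2612.15095, 2026.
\bibitem[SS05]{SS05} R.~Seidel and M.~Sharir. \emph{Top-down analysis of path compression}. SIAM J.~Comput.\ 34(3), 2005.
\bibitem[SS11]{SS11} D.~A.~Spielman and N.~Srivastava. \emph{Graph sparsification by effective resistances}. SIAM J.~Comput.\ 40(6), 2011.
\bibitem[ST11]{ST11} D.~A.~Spielman and S.-H.~Teng. \emph{Spectral sparsification of graphs}. SIAM J.~Comput.\ 40(4), 2011.
\bibitem[STY24]{STY24} T.~Soma, K.~C.~Tung, and Y.~Yoshida. \emph{Online algorithms for spectral hypergraph sparsification}. IPCO, 2024.
\bibitem[SY19]{SY19} T.~Soma and Y.~Yoshida. \emph{Spectral sparsification of hypergraphs}. SODA, 2019.
\end{thebibliography}

\end{document}
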